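# On the Size of Dual Descriptions of the Value Function and the Efficient Frontier of a Mixed Integer Linear Optimization Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

The efficient frontier (EF) of a multiobjective mixed integer linear optimization problem (MILP) and its restricted value function (RVF) can be described from above by a list of $N$ integer parts. We determine how hard it is to describe them from below, when the number of objectives and the columns of the continuous variables are fixed and the integer variables take finitely many values. From the faces of the dual polyhedron of the continuous part we define an integer $\alpha$. We prove that the RVF is the maximum of $O(N^\alpha\operatorname{polylog}N)$ concave functions, and that the boundary of its epigraph is the union of that many convex polyhedra. For every continuous part, both bounds are tight in the worst case up to the polylogarithmic factor. For integer data of range $B$, we construct the RVF with $O(N+N^\alpha\operatorname{polylog}N\log B)$ MILPs that have no additional integer variables, where $N$ now counts efficient integer parts. Every deterministic algorithm that accesses the instance only through such subproblems needs $\Omega(N^\alpha)$ of them. With $\ell+1$ objectives, $\alpha$ equals $\lfloor(\ell+1)/2\rfloor$ for pure integer problems, can be as large as $\ell$ in general, and is $\ell-(2+o(1))\ell/\log_2\ell$ for simple recourse.

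## 1 Introduction

Fallah, Ralphs and Boland (2024) showed that the efficient frontier (EF) of a multiobjective MILP and the restricted value function (RVF) of a related single-objective MILP are described by the same finite set of integer parts. Each integer part gives a convex function that bounds the RVF from above. To certify that none is missing, one must also bound the RVF from below. Their algorithm does this implicitly, by solving a nonconvex mixed integer nonlinear problem in every iteration. They also point to the trade-off between the effort of building a description and the ease of using it.

For pure integer problems, the cost of such a certificate is known. The region not dominated by $N$ points with $\ell+1$ objectives is a union of $O(N^{\lfloor(\ell+1)/2\rfloor})$ boxes, and each box is checked by one integer program (Klamroth et al., 2015). In this study, we prove the corresponding theorem for mixed integer problems. The exponent depends on the continuous columns, and we determine it for every choice of them. We begin with the definitions.

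**Multiobjective Optimization.** We consider the problem
$$
\operatorname*{vinf}_{(x_I,x_C)\in X_{\rm MO}} C_Ix_I+C_Cx_C,\qquad
X_{\rm MO}=\{(x_I,x_C): x_I\in X_I,\ x_C\ge0,\ A_Ix_I+A_Cx_C=b\},
$$
with rational data and objectives indexed by $0,\dots,\ell$, where $\ell\ge1$. We abbreviate the objective vector to $Cx$. The set $X_I$ is a finite set of integer vectors. It absorbs all constraints that involve only integer variables, so we may take the $m$ rows of $A_C$ to be linearly independent.

We assume that $X_{\rm MO}\neq\emptyset$ and that no $x_C\ge0$ satisfies $A_Cx_C=0$ and $C_Cx_C\lneqq0$. The second assumption holds whenever $X_{\rm MO}$ is bounded.

We call $(A_C,C_C)$ the *continuous part*. **It is fixed throughout, and constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on it.** The number of integer variables, their columns, $X_I$ and $b$ are arbitrary.

**Restricted Value Function.** Let $c^0$ be the first objective and $C^{1:\ell}$ the others. The RVF is
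$$
z(\zeta)=\inf\{c^0x: x\in X_{\rm MO},\ C^{1:\ell}x\le\zeta\}.
$$
Writing the function value as coordinate $0$, we have $\operatorname{epi}z=CX_{\rm MO}+\mathbb R^{\ell+1}_+$. The EF is the set of minimal points of this set. Fixing $x_I$ gives the *bounding function* $\bar z(\cdot\,;x_I)\ge z$. We compare three representations of $z$.

- A *description* is a set $S\subseteq X_I$ with $z=\min_{x_I\in S}\bar z(\cdot\,;x_I)$.
- A *dual description* is a finite family of concave functions whose maximum is $z$. Values $\pm\infty$ are allowed, and concave means that the strict hypograph is convex.
- An *explicit description* is a finite family of convex polyhedra whose union is the boundary of $\operatorname{epi}z$, each lying in the epigraph of one bounding function. The polyhedra may overlap.

**Example 1.** Let $\ell=2$. Take continuous variables $w,w'\in\mathbb R^2_+$ that contribute $(w'_1+w'_2,\,w_1,\,w_2)$ to the objectives, and let the integer part determine $w+w'$. For $k=0,\dots,n-1$, introduce two integer parts. The first contributes $(n-k,k,0)$ and imposes $w+w'=(0,n)$. The second contributes $(n-k,0,k)$ and imposes $w+w'=(n,0)$. On $[0,n)^2$,
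$$
z(\zeta)=2n-\zeta_1-\zeta_2+\min\{\zeta_1-\lfloor\zeta_1\rfloor,\ \zeta_2-\lfloor\zeta_2\rfloor\}.
$$
The last term is $1/2$ at the centers of the unit squares and $0$ on the grid lines. A concave function below $z$ can therefore be exact at only one center. Thus $2n$ integer parts require $n^2$ dual functions, whereas linearly many suffice for pure integer problems with three objectives.

Our main result associates an integer $\alpha$ with each continuous part. If $z$ has a description of size $N$, then it has dual and explicit descriptions of size $O(N^\alpha\operatorname{polylog}N)$, and size $\Omega(N^\alpha)$ is sometimes necessary (Theorem 1). The bound does not depend on the magnitude of the integer columns and needs no general position assumption. The same exponent governs the number of MILPs without additional integer variables needed to construct the RVF (Theorems 3 and 4). Some values of $\alpha$ follow.

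| Continuous part | Exponent $\alpha$ |
|---|---|
| None | $\lfloor(\ell+1)/2\rfloor$ |
| Simple recourse | $\ell-(2+o(1))\,\ell/\log_2\ell$ as $\ell\to\infty$ |
| $m=0$ and $\ell\ge2$ | at most $\ell-1$, and this is attained |
| Arbitrary | at most $\ell$, and this is attained |

Section 2 reviews related work. Section 3 defines and evaluates $\alpha$. Section 4 proves the bounds on descriptions, and Section 5 treats their construction. Section 6 concludes. Two proofs are placed in the appendices.

## 2 Related Work

### 2.1 Multiobjective Optimization

For pure integer problems, the undominated region is represented by *local upper bounds*. Dächert and Klamroth (2015) showed that $2N+1$ of them suffice for three objectives. Klamroth et al. (2015) derived the bound $O(N^{\lfloor(\ell+1)/2\rfloor})$ on the number of solver calls, drawing on work of Kaplan et al. (2008) on maximal empty orthants. Joswig and Loho (2020) explained this bound through tropical convexity. In the pure integer case these results are sharper than ours, since they have no logarithmic factors.

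Sylva and Crema (2004) need only $N+1$ subproblems, but add integer variables for every point found. For mixed integer problems, exact algorithms include those of Rasmi and Türkay (2019) and Fallah et al. (2024); see Halffmann et al. (2022) for a survey. We know of no published bound that determines the size of a certificate for a given continuous part.

### 2.2 Value Function

Descriptions by integer parts go back to Blair and Jeroslow (1977) and were developed by Ralphs and Hassanzadeh (2014). Functions that bound the value function from below are the dual functions of integer programming duality. Branch-and-bound trees yield concave ones (Wolsey, 1981; Güzelsoy and Ralphs, 2007). Theorem 1 gives the cost of passing from the first kind of representation to the second.

### 2.3 Discrete Geometry

The epigraph of the RVF is a section of a union of translates of one cone. Faces of related unions were counted by Boissonnat et al. (1998) for cubes and simplices, and by Icking and Ma (2001) for polyhedral Voronoi diagrams in three dimensions. We need to cover the complement by convex sets, which is a different task: a polyhedron with $n$ faces can require $\Omega(n^2)$ convex pieces (Chazelle, 1984). Our proof uses no face count.

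Several of our tools are standard. Dyadic blocks of ranks come from range searching. Separated scales are a familiar device in lower bounds for unions, and our use of mutually invisible points parallels the hiding sets of Kaibel and Weltge (2015). Appendix B uses a determinant argument of the kind used to bound supports of integer solutions (Aliev et al., 2018), and a matrix modeled on coin-weighing designs (Lindström, 1965; Cantor and Mills, 1966).

## 3 The Exponent of the Continuous Part

### 3.1 Structure of the Search Region

We identify criterion space with the subspace $L=\mathbb R^{\ell+1}\times\{0\}$ of $\mathbb R^{\ell+1+m}$, and write $\mathbf 1\in L$ for its all-ones vector. Define the cone
$$
K=\{(C_Cx_C+s,\ A_Cx_C): x_C\ge0,\ s\ge0\}.
$$
The *tender* of an integer part is $a(x_I)=(C_Ix_I,\ A_Ix_I-b)$. By definition,
$$
\operatorname{epi}\bar z(\cdot\,;x_I)=L\cap(a(x_I)+K).
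$$
For a finite set $\mathcal A$ of tenders, put $U(\mathcal A)=L\cap(\mathcal A+K)$. We call $L\setminus U(\mathcal A)$ the *search region*. If $\mathcal A$ comes from a description, then $U(\mathcal A)=\operatorname{epi}z$.

Every nonempty finite set of rational vectors is the set of tenders of an MILP. It suffices to use the vectors as columns, set $b=0$, and require the nonnegative integer variables to sum to one.

The cone $K$ is full-dimensional and is not the whole space. Fix a rational point $\kappa$ in its interior, and write
$$
K=\{x:h(x)\ge0\ \text{ for all }h\in H\}.
$$
Here $H$ contains one linear form for each facet, scaled so that $h(\kappa)=1$. Let $M=|H|$. The dual cone of $K$ is, up to signs, the homogenization of the dual feasible region
$$
\mathcal P_D=\{(u,v):u\le0,\ (C_C^{1:\ell})^\top u+A_C^\top v\le c_C^0\}.
$$
Thus $H$ corresponds to the extreme points and extreme rays of $\mathcal P_D$. Since $K$ contains the nonnegative orthant of $L$, each $h\in H$ either vanishes on $L$ or satisfies $h(\mathbf 1)>0$.

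A *zone* of $\mathcal A$ is a set
$$
Z(\beta)=\{y\in L:h(y)<\beta_h\ \text{ for all }h\in H\},\qquad \beta_h\in h(\mathcal A)\cup\{+\infty\},
$$
such that every $a\in\mathcal A$ satisfies $h(a)\ge\beta_h$ for some $h$. A zone lies in the search region. It is open, convex and closed under decreasing coordinates. It is therefore the strict hypograph of the concave function $\zeta\mapsto\sup\{t:(t,\zeta)\in Z(\beta)\}$.

Two points of $L$ lie in the same *cell* of $\mathcal A$ if they satisfy the same inequalities among $h(y)\ge h(a)$, for $h\in H$ and $a\in\mathcal A$. Every zone, and $U(\mathcal A)$ itself, is a union of cells.

### 3.2 Chains

A *face* is a set of the form $\{h\in H:h(x)=0\}$ with $x\in K$. These sets correspond to the faces of the dual cone. We write $[h,h']$ for the smallest face containing $h$ and $h'$. There is a constant $\gamma$ such that
$$
f(x)\le\gamma\,(h(x)+h'(x))\qquad\text{for all }h,h'\in H,\ f\in[h,h'],\ x\in K. \tag{1}
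$$
Indeed, it suffices to check (1) on finitely many generators of $K$, and $f$ vanishes on every generator on which $h+h'$ does.

**Definition 1.** A *chain* of length $k$ consists of faces $G_1,\dots,G_k$ and directions $d_1,\dots,d_k\in L$ such that, for every $j$,

1. some form in $G_j$ is positive on $d_j$ and another is negative on $d_j$;
2. all forms in $G_1\cup\dots\cup G_{j-1}$ vanish on $d_j$.

The *exponent* $\alpha$ of the continuous part is the largest length of a chain.

For given faces, these conditions are rational linear equations and strict inequalities. Hence $\alpha$ is computable, and the directions can be taken rational.

There are two useful ways to read the definition. First, suppose that $x_j\in K$ defines $G_j$. Then neither of $\pm d_j$ is a feasible direction of $K$ at $x_j$, while both of $\pm d_i$ are feasible for $i>j$.

Second, suppose that $m=0$ and $\mathcal P_D$ is a polytope. The forms are then positive multiples of $t-u^\top\zeta$, for the vertices $u$ of $\mathcal P_D$. A chain is a sequence of faces of $\mathcal P_D$, each of which is cut by a hyperplane containing all its predecessors. Here a hyperplane *cuts* a face if the face has vertices strictly on both sides.

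**Proposition 1.**

1. Without continuous variables, $\alpha=\lfloor(\ell+1)/2\rfloor$.
2. Always $\alpha\le\ell$, with equality for some continuous part that makes $X_{\rm MO}$ bounded.
3. If $m=0$ and $\ell\ge2$, then $\alpha\le\ell-1$, with equality for some continuous part.

*Proof.* (1) Here $H$ consists of the coordinates, and every subset is a face. Each $G_j$ contains two coordinates that are nonzero on $d_j$, and these lie in no earlier face. Thus $2k\le\ell+1$. Disjoint pairs $\{i,i'\}$ with directions $\mathbf e_i-\mathbf e_{i'}$ attain the bound.

(2) Suppose that $\sigma\mathbf 1+\sum_j\tau_jd_j=0$. Apply two forms of $G_1$ with opposite signs on $d_1$. Both are positive on $\mathbf 1$, so $\sigma=\tau_1=0$. Applying $G_2,G_3,\dots$ in turn shows that all $\tau_j$ vanish. Hence $k+1\le\ell+1$.

For equality, take the continuous part of Example 1 with $w,w'\in\mathbb R_+^\ell$. Then
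$$
K=\Big\{(t,\zeta,\rho):\ \zeta\ge0,\ \rho\ge0,\ t\ge\sum_i\max\{0,\rho_i-\zeta_i\}\Big\}.
$$
For $j=1,\dots,\ell$, let $x_j$ have $t=\ell-1$, $(\zeta_j,\rho_j)=(0,0)$, and $(\zeta_i,\rho_i)=(1,2)$ for $i\neq j$. Let $d_j=\mathbf e_j-\mathbf e_0$. At $x_j$, neither of $\pm d_j$ is feasible, and both of $\pm d_i$ are feasible for $i\ne j$.

(3) Let $k\ge2$, and let $x_1\in K\subseteq L$ define $G_1$. Add a term $\sigma'x_1$ to the relation in part (2). Applying $G_1$ still gives $\sigma=\tau_1=0$. Two forms of $G_2$ with opposite signs on $d_2$ lie outside $G_1$, so they are positive on $x_1$. They give $\sigma'=\tau_2=0$. Continuing as before yields $k+2\le\ell+1$.

Part (1) gives equality for $\ell=2$. For $\ell\ge3$, let $p_0,\dots,p_{\ell-1}$ be the vertices of a rational convex polygon in cyclic order. In $\mathbb R^2\times\mathbb R^{\ell-2}$, consider the segment $G_1$ from $(p_0,0)$ to $(p_1,0)$, and the segments $G_j$ with endpoints $(p_j,\pm\mathbf e_{j-1})$ for $2\le j\le\ell-1$. Each is an edge of their convex hull, because it is the preimage of a face of the polygon.

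Some hyperplane cuts $G_1$. For $j\ge2$, a coordinate hyperplane cuts $G_j$ and contains all the other segments. After translation into the open negative orthant, this polytope is the region $\mathcal P_D$ of a continuous part with $m=0$. ∎

In *simple recourse*, $m=0$ and each parametric constraint $i$ can be relaxed at a unit cost $q_i>0$. Then $\mathcal P_D=\prod_i[-q_i,0]$. The following is proved in Appendix B.

**Proposition 2.** For simple recourse, $\alpha=\ell-(2+o(1))\,\ell/\log_2\ell$ as $\ell\to\infty$.

The upper bound in Section 4 needs a robust form of Definition 1. The next lemma allows forms that vanish only approximately. It also allows the positive and negative values on $d_j$ to have entirely different magnitudes. Its proof is in Appendix A.

**Lemma 1.** There is $\varepsilon>0$, depending only on the continuous part, with the following property. Let $d_1,\dots,d_k\in L$ and $h_j,h_j'\in H$ satisfy $h_j(d_j)>0>h_j'(d_j)$. Suppose that, for all $i\neq j$,
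$$
\begin{aligned}
&|h_j(d_i)|\le\varepsilon|h_j(d_j)|,\qquad |h'_j(d_i)|\le\varepsilon|h'_j(d_j)|,\\
&|f(d_i)|\le\varepsilon\max\{|h_j(d_j)|,|h_j'(d_j)|\}\quad\text{for all }f\in[h_j,h_j'].
\end{aligned}
$$
Then $k\le\alpha$.

## 4 Dual and Explicit Descriptions

We can now state the main result.

**Theorem 1.** Fix a continuous part with exponent $\alpha$, and let $N\ge2$.

1. If the RVF has a description with at most $N$ integer parts, then it has a dual description and an explicit description of size $O(N^\alpha(\log N)^{2M^2})$.
2. If $1\le\alpha\le N$, there is an instance with at most $N$ integer parts for which every dual description and every explicit description has size at least $\lfloor N/\alpha\rfloor^\alpha$.

Sections 4.1 and 4.2 prove the first part, and Section 4.3 proves the second.

### 4.1 Covering the Search Region

Zones that cover the complement of $\operatorname{epi}z$ form a dual description. For dual descriptions, it therefore suffices to prove the following.

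**Theorem 2.** The search region of any set $\mathcal A$ of at most $N$ tenders, $N\ge2$, is a union of $O(N^\alpha(\log N)^{2M^2})$ zones of $\mathcal A$.

We grow a zone from each point, doubling its extent in terms of ranks. The zone is determined by a short label and by at most $M$ tenders that stop its growth. Lemma 1 then shows that, up to a constant factor, $\alpha$ of these tenders determine it.

*Proof.* Let $Y$ contain one point from each cell of the search region. It suffices to cover $Y$.

For each $h\in H$, choose a strictly increasing sequence $(\xi_{h,i})_{i\in\mathbb Z}$ as follows. The terms $\xi_{h,1},\dots,\xi_{h,n_h}$ are the distinct values in $h(\mathcal A)$, and $\xi_{h,0}\le h(y)<\xi_{h,n_h+1}$ for all $y\in Y$. For $w\in\mathcal A\cup Y$ and a *level* $\lambda\ge0$, let $q_h(w,\lambda)$ be the integer $q$ with
$$
\xi_{h,2^\lambda q}\le h(w)<\xi_{h,2^\lambda(q+1)}.
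$$
Denote the right endpoint by $\beta_h(w,\lambda)$. It is nondecreasing in $\lambda$. We have $q_h(w,\lambda+1)=\lfloor q_h(w,\lambda)/2\rfloor$, and $q_h(w,D)=0$ for $D=\lceil\log_2(N+1)\rceil$.

**Step 1: growing a zone.** Fix $y\in Y$. A vector of levels $(\lambda_h)_{h\in H}$ is *admissible at $y$* if no $a\in\mathcal A$ satisfies
$$
q_h(a,\lambda_h)\le q_h(y,\lambda_h)\qquad\text{for all }h\in H. \tag{2}
$$
The inequality in (2) is equivalent to $h(a)<\beta_h(y,\lambda_h)$. An admissible vector therefore gives a zone containing $y$. Its bounds are $\beta_h(y,\lambda_h)$, with any bound above all of $h(\mathcal A)$ replaced by $+\infty$. At level zero, the inequality says $h(a)\le h(y)$, so the zero vector is admissible.

Start with all levels zero and all forms *active*. While some form is active, choose an active $g$ minimizing
$$
\Delta=\beta_g(y,\lambda_g+1)-g(y).
$$
If increasing $\lambda_g$ by one preserves admissibility, increase it, and deactivate $g$ if its level is now $D$. Otherwise, leave $\lambda_g$ unchanged, deactivate $g$, and call it *blocked*. The successive values of $\Delta$ are positive and nondecreasing. We assign to $y$ the zone given by the final levels.

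Let $g_1,\dots,g_k$ be the blocked forms, in the order of blocking. Let $\lambda^j$, $\Delta_j(y)$ and $H_j$ be the level vector, the value of $\Delta$ and the active set at the moment when $g_j$ is selected and found to be blocked.

A *$j$-blocker of $y$* is a tender that satisfies (2) once $\lambda^j_{g_j}$ is increased by one. Since $\lambda^j$ is admissible, such a tender $a$ satisfies
$$
q_{g_j}(a,\lambda^j_{g_j})=q_{g_j}(y,\lambda^j_{g_j})+1.
$$
We also have
$$
h(a)\le h(y)+\Delta_j(y)\qquad\text{for all }h\in H, \tag{3}
$$
$$
\beta_h(y,\lambda_h^j+1)\ge h(y)+\Delta_j(y)\qquad\text{for all }h\in H_j. \tag{4}
$$
Inequality (4) is the selection rule. For $h=g_j$, inequality (3) follows from the definition of $\Delta_j(y)$. If $h\ne g_j$ has level zero, then $h(a)\le h(y)$. Otherwise, $\beta_h(y,\lambda_h^j)-h(y)$ was an earlier value of $\Delta$, and (3) follows from $h(a)<\beta_h(y,\lambda^j_h)$.

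**Step 2: encoding the blockers.** For a $j$-blocker $a$ of $y$, let $\mu_h(a,y)$ be the largest level $\mu\ge\lambda_h^j$ with $q_h(a,\mu)<q_h(y,\mu)$. If there is none, let $\mu_h(a,y)=\lambda_h^j$. Choose a $j$-blocker $a_j(y)$ that maximizes $\sum_h\mu_h(a,y)$. Denote its levels by $\mu_h^j$, and define the vector $Q_j(y)\in\mathbb Z^H$ by
$$
Q_{j,h}(y)=q_h(y,\mu_h^j).
$$
By construction, $\mu^j_{g_j}=\lambda^j_{g_j}$, and
$$
Q_{j,h}(y)-q_h(a_j(y),\mu^j_h)\in
\begin{cases}\{-1\}&\text{if }h=g_j,\\ \{0,1\}&\text{if }h\ne g_j.\end{cases} \tag{5}
$$
The difference equals $1$ whenever $\mu_h^j>\lambda_h^j$.

The *label* of $y$ consists of the sequence $g_1,\dots,g_k$, all vectors $\lambda^j$ and $\mu^j$, and the parities of all entries $Q_{j,h}(y)$. There are $O((D+1)^{2M^2})$ labels. The label determines each $H_j$. Together with $Q_1(y),\dots,Q_k(y)$, it also determines the zone of $y$.

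From now on, we consider only points with one fixed label. We must show that $(Q_1,\dots,Q_k)$ takes $O(N^\alpha)$ values on them. By (5) and the parities, $a_j(y)$ determines $Q_j(y)$. Each $Q_j$ therefore takes at most $N$ values.

*Claim. If $Q_j(y')\ge Q_j(y)$ componentwise, then $Q_j(y')=Q_j(y)$, and $a_j(y)$ is a $j$-blocker of $y'$.*

Put $a=a_j(y)$. For $h\ne g_j$, we have $q_h(a,\lambda_h^j)\le q_h(y',\lambda_h^j)$. If $\mu_h^j=\lambda_h^j$, this follows directly from (5). Otherwise, (5) gives $q_h(a,\mu^j_h)<q_h(y',\mu^j_h)$, and so $h(a)<h(y')$.

If $Q_{j,g_j}(y')>Q_{j,g_j}(y)$, the same inequality would hold for $h=g_j$. Then $\lambda^j$ would not be admissible at $y'$. These two entries therefore agree, and $a$ is a $j$-blocker of $y'$.

The same two cases show that $\mu_h(a,y')\ge\mu_h^j$ for every $h$. Suppose that $Q_{j,h}(y')>Q_{j,h}(y)$ for some $h\neq g_j$. By parity and (5),
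$$
q_h(y',\mu_h^j)\ge q_h(a,\mu_h^j)+2.
$$
The two indices then still differ at level $\mu_h^j+1$, so $\mu_h(a,y')>\mu_h^j$. This contradicts the maximality of $\sum_h\mu_h^j$ at $y'$, and the claim follows.

**Step 3: from ranks to distances.** Fix $j$ and a value $Q$ of $Q_j$. Let $F$ be the set of points with this value. Define the intervals
$$
J_h=\big[\xi_{h,\,2^{\mu_h^j}(Q_h-1)},\ \ \xi_{h,\,2^{\mu_h^j}(Q_h+2)}\big],
$$
and let $s_{j,h}>0$ be the length of $J_h$. These lengths depend on $Q$.

Choose $y_0\in F$ and put $a=a_j(y_0)$. By the claim, $a$ is a $j$-blocker of every $y\in F$. For such $y$, the interval $J_h$ contains $h(y)$, $h(a)$ and $\beta_h(y,\lambda_h^j+1)$. Thus (4) gives $\Delta_j(y)\le s_{j,h}$ for all $h\in H_j$.

Let $h,h'\in H_j$ and $s=\max\{s_{j,h},s_{j,h'}\}$. By (3), the point $x=y-a+\Delta_j(y)\kappa$ belongs to $K$. It satisfies $h(x),h'(x)\le2s$. By (1),
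$$
-s\le f(y)-f(a)\le4\gamma s\qquad\text{for all }f\in[h,h'],\ y\in F.
$$

Let $\varepsilon$ be as in Lemma 1. By subdividing these ranges and the intervals $J_h$, we can partition $F$ into $O(1)$ parts so that any two points $y,y'$ of one part satisfy
$$
|h(y-y')|\le\varepsilon s_{j,h},\qquad |f(y-y')|\le\varepsilon\max\{s_{j,h},s_{j,h'}\} \tag{6}
$$
for all $h,h'\in H_j$ and $f\in[h,h']$. Number the parts of each $F$. For every $j$, add to the label of a point the number of its part. This multiplies the number of labels by a constant. Within a refined label, (6) holds whenever $Q_j(y)=Q_j(y')$.

**Step 4: removing blockers.** Fix a refined label. Let $Y'$ contain one point for each value of $(Q_1,\dots,Q_k)$ that occurs with it. Put $T=\{1,\dots,k\}$. We process $j=k,k-1,\dots,1$, shrinking $Y'$ and $T$ while keeping $(Q_i)_{i\in T}$ injective on $Y'$.

At stage $j$, partition $Y'$ into *lines* according to the values of $(Q_i)_{i\in T\setminus\{j\}}$. Call $y$ *inner* if there are points $y^-,y^+$ on its line and forms $h,h'$ with
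$$
\begin{aligned}
Q_{j,h}(y^-)&<Q_{j,h}(y)<Q_{j,h}(y^+),\\
Q_{j,h'}(y^-)&>Q_{j,h'}(y)>Q_{j,h'}(y^+).
\end{aligned} \tag{7}
$$

The forms in (7) necessarily belong to $H_j$. To see this, consider a form outside $H_j$. If it has reached level $D$, its entry in $Q_j$ is zero. Otherwise it is $g_i$ for some $i<j$. Its entry in $Q_j$ is then determined by $Q_{i,g_i}$, because $\mu^j_{g_i}\ge\lambda^j_{g_i}=\mu^i_{g_i}$. Since $i$ has not yet been processed, $Q_i$ is constant on the line. This is why we process the indices in decreasing order.

Each line has at most $R=O(1)$ points that are not inner. Indeed, the vectors $Q_j$ on a line are distinct, so by the claim they are pairwise incomparable. Order the points that are not inner, and color each pair by the sign vector of the later $Q_j$ minus the earlier one. Every color has both a positive and a negative entry. The middle point of a monochromatic triangle would be inner, so Ramsey's theorem gives the bound $R$.

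If at least half of $Y'$ is inner, retain only the inner points and keep $j$ in $T$. Otherwise there are at least $|Y'|/(2R)$ lines. In that case, retain one point from each line and delete $j$ from $T$. Either way, injectivity is preserved and a constant fraction of the points survives.

At the end, $1\le|Y'|\le N^{|T|}$. It remains to show that $|T|\le\alpha$.

Take a surviving point $y$. For each $j\in T$, it was inner at stage $j$. Let $y_j^\pm$, $h_j$ and $h_j'$ be its witnesses in (7), and put $d_j=y_j^+-y_j^-$. By parity, consecutive entries in (7) differ by at least two. With the lengths belonging to $Q_j(y)$, this gives
$$
h_j(d_j)\ge s_{j,h_j},\qquad h_j'(d_j)\le-s_{j,h_j'}.
$$
For $i\in T\setminus\{j\}$, the index $j$ belonged to $T$ at stage $i$. Hence $Q_j(y_i^\pm)=Q_j(y)$, and (6) applies to the pair $y_i^+,y_i^-$ with these same lengths. The directions $(d_j)_{j\in T}$ thus satisfy the hypotheses of Lemma 1, and $|T|\le\alpha$. ∎

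### 4.2 From Zones to Explicit Descriptions

Let $a_1,\dots,a_N$ be the tenders of a description, and let $U=\operatorname{epi}z$. To remove ties, put $a_i^\delta=a_i-\delta i\kappa$ for $\delta>0$. Let $U^\delta\supseteq U$ be the corresponding union. For small $\delta$, each $h\in H$ takes distinct values on the $a_i^\delta$.

By Theorem 2, the complement of $U^\delta$ is covered by $O(N^\alpha(\log N)^{2M^2})$ nonempty zones. Each is encoded by a map $\pi:H\to\{1,\dots,N,\infty\}$ with $\beta_h=h(a^\delta_{\pi(h)})$, where the index $\infty$ stands for an infinite bound. Along some sequence $\delta\to0$, the same family $\Pi$ of maps is used. For $\pi\in\Pi$ and $g\in H$ with $\pi(g)\ne\infty$, define
$$
P_{\pi,g}=\{y\in L:\ h(a_{\pi(g)})\le h(y)\le h(a_{\pi(h)})\ \text{ for all }h\in H\}.
$$
This polyhedron lies in $a_{\pi(g)}+K$. We show that these at most $M|\Pi|$ polyhedra have the boundary of $U$ as their union.

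Let $y\in P_{\pi,g}$ and $\theta>0$. For small $\delta$, the point $y-\theta\mathbf 1$ lies in the zone encoded by $\pi$. For forms with $h(\mathbf 1)>0$, the required inequality is clear. For forms vanishing on $L$, it holds because the zone is nonempty. Thus $y-\theta\mathbf 1\notin U$, and $y$ is a boundary point.

Conversely, let $y$ be a boundary point. Then $y-\theta\mathbf 1\notin U$ for all $\theta>0$. Hence the last point $y^\delta$ of $U^\delta$ on this ray tends to $y$. Passing to a subsequence, $y^\delta$ lies in $a_i^\delta+K$ for a fixed $i$, and in the closure of the zone of a fixed $\pi$. By the definition of a zone, some $g$ satisfies
$$
g(a^\delta_{\pi(g)})\le g(a_i^\delta)\le g(y^\delta)\le g(a^\delta_{\pi(g)}).
$$
Since there are no ties, $\pi(g)=i$. Taking limits gives $y\in P_{\pi,g}$. This completes the proof of the first part of Theorem 1. ∎

### 4.3 The Lower Bound

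A chain lets us reproduce the grid of Example 1, with a separate scale for each direction.

**Lemma 2.** Let $\alpha\ge1$ and $n\ge1$. There are a set $\mathcal A$ of at most $\alpha n$ tenders and a set $W$ of $n^\alpha$ points in its search region with the following property. The segment between any two points of $W$ contains an integer point of the interior of $U(\mathcal A)$. All these vectors are integral, with entries of magnitude $(2n)^{O(1)}$.

*Proof.* Take a rational chain of length $\alpha$. Scale $d_j$ so that $G_j$ takes on it a value at least $4$ and a value at most $-4$. Let $x_j\in K$ be a rational point defining $G_j$. For $t\in[0,2n]^\alpha$, put
$$
\varphi(t)=\sum_{j=1}^\alpha\eta_jt_jd_j\in L,\qquad \eta_j=(\Gamma n)^j.
$$
Here $\Gamma$ is an integer constant so large that $|h(\sum_{i<j}\eta_it_id_i)|\le\eta_j$ for all $h$, $j$ and $t$. Define the tenders
$$
a_{j,r}=\eta_j(2r\,d_j-2\kappa)-\Theta x_j,\qquad 1\le j\le\alpha,\quad 1\le r\le n.
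$$
Forms $h\notin G_j$ are positive on $x_j$. We can therefore choose an integer $\Theta=(2n)^{O(1)}$ such that $h(\varphi(t)-a_{j,r})>0$ for all such $h$ and all $t$. Forms $h\in G_j$ vanish on the later directions, so
$$
h(\varphi(t)-a_{j,r})/\eta_j\ \in\ (t_j-2r)\,h(d_j)+[1,3].
$$
Thus $\varphi(t)$ is interior to $a_{j,r}+K$ if $t_j=2r$, and lies outside it if $|t_j-2r|\ge1$.

Let $W=\varphi(\{1,3,\dots,2n-1\}^\alpha)$. These points lie in the search region, and they are distinct because the $d_j$ are linearly independent. Given two odd vectors $t\ne t'$, choose $j$ with $t_j\neq t'_j$. Let $2^e$ be the largest power of two dividing $t'_j-t_j$. Coordinate $j$ of $t+2^{-e}(t'-t)$ is even, so its image under $\varphi$ is interior to $U(\mathcal A)$.

All the vectors involved have a common denominator of size $O(n)$. Multiplying by it preserves their relative position, because $K$ is a cone. ∎

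No convex subset of the search region contains two points of $W$. The strict hypographs of a dual description cover the search region, so there are at least $n^\alpha$ of them. If convex sets $P$ cover the boundary of $U(\mathcal A)$ and lie in it, then the convex sets $\{y-\theta\mathbf 1:y\in P,\ \theta>0\}$ lie in the search region and cover it. The same bound therefore holds for explicit descriptions. Taking $n=\lfloor N/\alpha\rfloor$ proves the second part of Theorem 1. ∎

## 5 Algorithm for Construction

We now suppose that no description is known. We assume that all tenders are integral, with entries of magnitude at most a known $B\ge2$. A tender is *efficient* if it belongs to an efficient solution.

Recomputing and checking a cover after every new integer part could cost an extra factor of $N$. The algorithm avoids this by always checking the zone that contains the largest unexplored volume.

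We first need a box in which to measure volume. A cell of any set of tenders has the form $\{y\in L:\beta'_h\le h(y)<\beta_h\text{ for all }h\}$. Moving one of its points slightly along $\mathbf 1$ shows that the linear program
$$
\max\{\theta\le1:\ \beta_h'+\theta\le h(y)\le\beta_h-\theta\ \text{ for all }h\text{ with }h(\mathbf 1)>0\}
$$
has positive value. Its matrix belongs to a fixed finite family. Its finite right-hand sides have bounded denominators and magnitude $O(B)$. By Cramer's rule, it has an optimal solution with $\theta=\Omega(1)$ and $\|y\|=O(B)$. Hence there is a cube $\mathcal B\subset L$ of side $O(B)$ that meets every cell in volume $\Omega(1)$.

**Zone Algorithm**

1. Set $S=\emptyset$ and $\mathcal Z=\emptyset$.
2. Let $\mathcal X$ be the part of $\mathcal B$ outside $U(a(S))$ and outside all members of $\mathcal Z$. If $\mathcal X=\emptyset$, return $S$ and $\mathcal Z$.
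3. Choose a zone $Z(\beta)$ of $a(S)$ that maximizes $\operatorname{vol}(Z(\beta)\cap\mathcal X)$.
4. Solve the MILP
$$
\theta^*=\max\{\theta\le1:\ x\in X_{\rm MO},\ h(Cx)+\theta\le\beta_h\ \text{ for all }h\in H\}.
$$
5. If $\theta^*\le0$, add $Z(\beta)$ to $\mathcal Z$. Otherwise, let $\hat x$ be the solution found, solve
$$
\min\{\mathbf 1^\top Cx:\ x\in X_{\rm MO},\ Cx\le C\hat x\},
$$
and add the integer part of its solution to $S$. In either case, return to Step 2.

The second MILP is the usual conversion to an efficient solution, also used by Fallah et al. (2024). It has an optimum by our standing assumption.

### 5.1 Correctness and Number of Subproblems

**Theorem 3.** Fix the continuous part. Suppose that the tenders are integral and bounded by $B$, and that at most $N$ of them are efficient, where $N,B\ge2$. The Zone Algorithm returns a description $S$ and the zones $\mathcal Z$ of a dual description. It solves at most
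$$
2N+O\big(N^\alpha(\log N)^{2M^2}\log B\big)
$$
MILPs. Each adds $O(1)$ constraints and at most one continuous variable to $X_{\rm MO}$. The remaining work is polynomial in $N$ and $\log B$.

*Proof.* Zones are closed under decreasing coordinates. Hence $\theta^*\le0$ exactly when $Z(\beta)$ is disjoint from $\operatorname{epi}z$.

If $\theta^*>0$, Step 5 finds an efficient solution whose image lies in $Z(\beta)$, and thus outside $U(a(S))$. Its tender is new. There are at most $N$ such iterations.

Let $\Lambda$ be the bound of Theorem 2. In every iteration, at most $\Lambda$ zones of $a(S)$ cover $\mathcal X$. An iteration with $\theta^*\le0$ therefore multiplies $\operatorname{vol}\mathcal X$ by at most $1-1/\Lambda$. No iteration increases this volume, which is initially $O(B^{\ell+1})$.

The set $U(a(S))$ and all members of $\mathcal Z$ are unions of cells of the current $a(S)$. Thus $\operatorname{vol}\mathcal X=\Omega(1)$ as long as some cell is uncovered. There are consequently $O(\Lambda\log B)$ iterations with $\theta^*\le0$.

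At termination every cell is covered, so $L=U(a(S))\cup\bigcup\mathcal Z$. The first set lies in $\operatorname{epi}z$, and the members of $\mathcal Z$ are disjoint from it. Hence $U(a(S))=\operatorname{epi}z$, and $\mathcal Z$ covers the complement.

Finally, there are at most $(N+1)^M$ cells and at most $(N+1)^M$ zones. Steps 2 and 3 can be carried out by enumerating them and computing volumes in fixed dimension. ∎

### 5.2 Optimality of the Exponent

We compare the Zone Algorithm with all methods that use the MILP solver as a black box. Such a method knows the continuous part and $B$. A *query* imposes any linear constraints and any linear objective on $a(x_I)$, $x_C$ and arbitrarily many new continuous variables, subject to $x\in X_{\rm MO}$. The solver returns some optimal values of these quantities, or reports infeasibility or unboundedness.

This model includes weighted sum, $\epsilon$-constraint and Tchebycheff scalarizations. It excludes new integer variables and nonconvex constraints.

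**Theorem 4.** Fix a continuous part with $\alpha\ge1$, and let $N\ge\max\{2,\alpha\}$. There is an instance with at most $N$ efficient tenders and $B=N^{O(1)}$ on which every deterministic algorithm that determines the RVF from queries makes at least $\lfloor N/\alpha\rfloor^\alpha$ of them.

*Proof.* Take $\mathcal A$ and $W$ from Lemma 2 with $n=\lfloor N/\alpha\rfloor$. For each pair of points of $W$, add to $\mathcal A$ the interior integer point $y$ on their segment. Call the resulting set $\mathcal A_0$. The epigraph $y+(K\cap L)$ of each added tender lies in the interior of $U(\mathcal A)$. The added tenders are therefore not efficient and do not change the RVF.

For $w\in W$, the instance $\mathcal A_w=\mathcal A_0\cup\{w\}$ has a different RVF, because its epigraph contains $w$. Choose $B$ to bound all these tenders.

Consider a minimization query with optimal value $\omega\in[-\infty,+\infty]$ on $\mathcal A_0$. Its answer remains correct on $\mathcal A_w$ unless the query has a solution with tender $w$ and value below $\omega$. Since $w\in L$, such a solution has $x_C\ge0$ and $A_Cx_C=0$.

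Suppose that this happens for two points of $W$. A suitable convex combination of the two solutions has its tender in $\mathcal A_0$, satisfies the query, and has value below $\omega$. This is impossible.

Each query therefore rules out at most one of the instances $\mathcal A_w$. An algorithm that stops on $\mathcal A_0$ after fewer than $|W|$ queries can give the same output on some $\mathcal A_w$, and is then wrong on one of the two. ∎

## 6 Conclusions

For a fixed continuous part, one integer $\alpha$ determines the worst-case size of dual and explicit descriptions of the RVF, up to polylogarithmic factors. When $\alpha\ge1$ and the tenders are polynomially bounded integers, it determines the number of MILP queries needed for construction to the same accuracy. This also measures what the nonconvex subproblems of Fallah et al. (2024) accomplish: replacing them by MILP queries can require $\Omega(N^\alpha)$ solves.

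Our bounds are asymptotic in $N$. The constants and the power of the logarithm depend on $M$, which can be exponential in the number of continuous variables, and we make no claim of practical efficiency. It remains open whether the logarithmic factors in Theorem 1 can be removed, whether its covers can be replaced by partitions of similar size, and whether the factor $\log B$ in Theorem 3 is necessary.

## Appendix A: Proof of Lemma 1

Suppose that the lemma fails. Then its hypotheses hold with $k=\alpha+1$ along a sequence $\varepsilon\to0$. We pass to subsequences freely. In this appendix, asymptotic notation refers to this sequence.

Replacing $d_j$ by $-d_j$ and exchanging $h_j$ with $h_j'$ where necessary, we may assume that
$$
c_j:=h_j(d_j)\le|h_j'(d_j)|.
$$
We may also assume that $c_1\le\dots\le c_k$ and that the forms $h_j,h_j'$ do not vary along the sequence. Put
$$
m_j=\max\{|f(d_j)|:f\in[h_j,h_j']\}.
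$$
For each $j$, we may assume that one of two cases holds. In each, we choose a face $G_j$ containing $h_j$ and a second form $f_j\in G_j$.

- *Case 1: $m_j/c_j$ is bounded.* Put $G_j=[h_j,h_j']$ and $f_j=h_j'$.
- *Case 2: $m_j/c_j\to\infty$.* The dual cone is pointed, and each of its faces is spanned by any one of its extreme rays together with the adjacent extreme rays in that face. Thus $[h_j,h_j']$ is spanned by $h_j$ and those of its members $f$ for which $\{h_j,f\}$ is a face. Since $h_j(d_j)=o(m_j)$, one such form $f_j$, fixed along a subsequence, has $|f_j(d_j)|=\Omega(m_j)$. Put $G_j=\{h_j,f_j\}$.

These choices have two properties.

(a) *For fixed $\sigma,\tau\ge0$, not both zero, $|(\sigma h_j-\tau f_j)(d_j)|=\Omega(c_j)$.* In Case 1, the value is at least $(\sigma+\tau)c_j$. In Case 2, its magnitude is $\sigma c_j$ if $\tau=0$, and $\Omega(m_j)$ otherwise.

(b) *For fixed $w\in\operatorname{span}G_j$ and $i\ne j$, $|w(d_i)|=o(|w(d_j)|+c_j)$.* The hypotheses always give $|w(d_i)|=O(\varepsilon m_j)$. This suffices in Case 1. It also suffices in Case 2 if $w$ involves $f_j$, since then $|w(d_j)|=\Omega(m_j)$. Otherwise $w$ is a multiple of $h_j$, and $|w(d_i)|=O(\varepsilon c_j)$.

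We claim that $G_1,\dots,G_k$ are the faces of a chain. If not, there is $j$ such that no $d\in L$ annihilated by $G_1,\dots,G_{j-1}$ satisfies $h_j(d)>0>f_j(d)$. By Gordan's theorem, there are fixed forms $w_i\in\operatorname{span}G_i$ with
$$
w_1+\dots+w_j=0\ \text{ on }L,\qquad w_j=\sigma h_j-\tau f_j,
$$
where $\sigma,\tau\ge0$ are not both zero.

Let $\omega=\max_{i\le j}|w_i(d_i)|$. Along a subsequence, this maximum is attained at a fixed index $r$. By (a), $\omega=\Omega(c_j)$, so $c_i=O(\omega)$ for all $i\le j$. Evaluating the relation at $d_r$ and using (b) gives
$$
\omega=|w_r(d_r)|\le\sum_{i\le j,\ i\ne r}|w_i(d_r)|=o(\omega),
$$
which is impossible. We have obtained a chain of length $\alpha+1$, contrary to the definition of $\alpha$. ∎

## Appendix B: Proof of Proposition 2

By an affine change of coordinates, we may replace $\mathcal P_D$ by $[0,1]^\ell$. We seek the longest sequence of faces of the cube, each cut by a hyperplane containing its predecessors.

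**Upper bound.** Let $p=\ell+1$, and represent each vertex $u$ by $(1,u)\in\mathbb Z^p$. Consider a chain of length $k$, and put $\delta=p-k$. Let $W_j$ be the linear span of the vertices of $G_1,\dots,G_j$, with $W_0=\{0\}$. Let $\psi_j$ be a linear form that vanishes on $W_{j-1}$ and takes both signs on $G_j$.

Let $I_j$ be the set of coordinates $i$ that vary on $G_j$ and satisfy $\psi_j(\mathbf e_i)\neq0$. It is nonempty. For $i\in I_j$ we have $\mathbf e_i\in W_j\setminus W_{j-1}$, so the sets $I_j$ are disjoint. Put $\rho_j=\dim W_j-\dim W_{j-1}-1\ge0$. Then $\sum_j\rho_j\le\delta$.

Call $j$ *regular* if $|I_j|=1$ and $\rho_j=0$. Each of these two conditions fails at most $\delta$ times, so at least $k-2\delta$ indices are regular.

For a rational subspace $W$, let $\det W\ge1$ be the determinant of the lattice $W\cap\mathbb Z^p$, with $\det\{0\}=1$. For an integer vector $x\notin W$,
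$$
\det(W+\mathbb Rx)=\det W\cdot\operatorname{dist}(x,W)/\iota,
$$
where $\iota$ is the index of $(W\cap\mathbb Z^p)+\mathbb Zx$ in $(W+\mathbb Rx)\cap\mathbb Z^p$. We obtain $W_j$ from $W_{j-1}$ by adding one unit vector and $\rho_j$ vertices. Hence
$$
\det W_j\le p^{\rho_j/2}\det W_{j-1}.
$$

Suppose that $j$ is regular, with $I_j=\{i\}$. Then $\psi_j$ takes exactly two values on the vertices of $G_j$. They have opposite signs and differ by $\psi_j(\mathbf e_i)$, so neither is an integer multiple of $\psi_j(\mathbf e_i)$. These vertices therefore lie outside $(W_{j-1}\cap\mathbb Z^p)+\mathbb Z\mathbf e_i$. Thus $\iota\ge2$ and $\det W_j\le\frac12\det W_{j-1}$.

Multiplying over $j$ gives $1\le p^{\delta/2}\,2^{-(p-3\delta)}$. Consequently,
$$
\alpha\le p-\frac{2p}{6+\log_2p}.
$$

**Lower bound.** Call a square matrix *suitable* if its diagonal entries are $1/2$ and its entries above the diagonal are $0$ or $1$. We first show that a suitable $\ell\times\ell$ matrix $\Psi$ gives
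$$
\alpha\ge\ell-\operatorname{rank}\Psi. \tag{8}
$$

Let $G_j$ be the edge of the cube on which coordinate $j$ varies, coordinates $i<j$ are $0$, and coordinates $i>j$ equal $\Psi_{ji}$. Let $V_j$ be the span of the rows of $\Psi$ and of $\mathbf e_1,\dots,\mathbf e_j$. The midpoint of $G_j$ lies in $V_{j-1}$, and $G_j\subset V_j$.

Exactly $\ell-\operatorname{rank}\Psi$ indices satisfy $\mathbf e_j\notin V_{j-1}$. For each of them, take a linear hyperplane containing $V_{j-1}$ but not $\mathbf e_j$. It cuts $G_j$ and contains all earlier edges. This proves (8).

It remains to construct suitable matrices of low rank. Fix $\nu\ge3$, and consider the triples $P=(r,\omega,\sigma)$ with
$$
1\le r\le\nu-1,\qquad \omega\in\{0,1\}^r\setminus\{0\},\qquad \sigma\in\{0,1\}^{\nu-r-1}.
$$
Their number is $\sum_r(2^r-1)2^{\nu-r-1}=(\nu-2)2^{\nu-1}+1$. Order them by nondecreasing $r$.

Let $u_P:\{0,1\}^\nu\to\{0,1\}$ be the indicator of the points $(x,0,\sigma)$ with $x\in\{0,1\}^r$ and $\omega^\top x$ even. On real functions $u$ on $\{0,1\}^\nu$, define the linear functional
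$$
\phi_P(u)=u(\mathbf 0,0,\sigma)-2^{-r}\sum_{x\in\{0,1\}^r}\ \sum_{e\in\{0,1\}}(-1)^{\omega^\top x}\,u(x,e,\sigma).
$$
The matrix with entries $\phi_P(u_{P'})$ has rank at most $2^\nu$. To check that it is suitable, let $P'=(r',\omega',\sigma')$ with $r'\ge r$, and use the orthogonality of characters.

- If $P'=P$, the entry is $1-2^{-r}2^{r-1}=1/2$.
- If $r'=r$ and $\sigma'\ne\sigma$, the entry is $0$.
- If $r'=r$, $\sigma'=\sigma$ and $\omega'\neq\omega$, the sum vanishes and the entry is $1$.
- If $r'>r$, then the function $(x,e)\mapsto u_{P'}(x,e,\sigma)$ is either zero or $\frac12(1\pm\chi)$ for a character $\chi$ of $\{0,1\}^{r+1}$. Unless $\chi=(-1)^{\omega^\top x}$, the sum vanishes and the entry is a value of $u_{P'}$. In the remaining case, the entry is $\frac12(1\pm1)\mp1\in\{0,1\}$.

Block diagonal sums and principal submatrices of suitable matrices are suitable. We therefore obtain a suitable $\ell\times\ell$ matrix of rank at most
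$$
\frac{2\ell}{\nu-2}+2^\nu.
$$
For $\nu=\lfloor\log_2\ell-2\log_2\log_2\ell\rfloor$, this is $(2+o(1))\ell/\log_2\ell$. Together with (8) and the upper bound, this proves the proposition. ∎
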